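\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lgg}{\mathcal{L}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\begin{document}

\title{AC-FedAvg: Near-Optimal Estimation of Skipped Local Training in Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning client with a small computational budget may skip local training and have its local model estimated instead. We determine how accurately any such scheme can reproduce the global models of Federated Averaging (FedAvg). Let $N\ge2$ clients with $L$-smooth convex losses run $T$ rounds of $K$ local gradient steps with learning rate $\eta$, where $1/(KT)\le\eta L\le1$. Suppose that each client can afford a fraction $1/W$ of this work. Up to logarithmic factors in error and cost, the minimax error relative to the initial distance to a fixed point is
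\[
\min\Big\{1,\ (\rho+\sqrt\rho)\min\big\{1,(1+\eta LK)W/T\big\}\Big\},\qquad \rho=\eta LW/N .
\]
The upper bound is attained by Anchored and Corrected FedAvg (AC-FedAvg). The lower bound holds for all randomized first-order protocols. For fixed $N$ and $\eta=1/L$, accuracy $\varepsilon$ costs $\widetilde\Theta(\min\{KT,K^{3/2}\sqrt{T/\varepsilon}\})$ gradients per client. Thus FedAvg can be made cheaper by only a constant factor until the number of rounds exceeds $K/\varepsilon$. Beyond that point the best saving is about $\sqrt{\varepsilon T/K}$.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay on many devices. In FedAvg~\cite{mcmahan}, each client takes $K$ gradient steps from the current global model, and the server averages the results. Over $T$ rounds a client computes $KT$ gradients, which may be more than its battery or processor allows.

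Zhang, Wu, Cheng and Liu~\cite{cc} proposed that such a client should estimate the outcome of local training. In their method, CC-FedAvg, a fraction $r$ of the clients train about once every $W$ rounds and otherwise repeat their last update. They judge an estimate by its distance from the model that training would have produced, and they suggest that other estimates could be substituted. Their training curves are close to those of FedAvg for moderate $W$, and deteriorate when $r$ and $W$ are both large. Their theorem bounds gradient norms, so it leaves open the question behind the method. \emph{With the best possible estimates, how much local training can be skipped while still obtaining the models of FedAvg?}

A faster optimizer does not answer this question. On heterogeneous data, FedAvg need not converge to a minimizer of the average loss, and its update need not be the gradient of any function~\cite{charles}. The target is also the model after a prescribed number of rounds, which may be far from the limit.

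We answer the question for smooth convex losses with exact gradients. Our contributions are as follows.
\begin{itemize}
\item We give a protocol, AC-FedAvg, and a lower bound for all protocols that matches it up to logarithms (Theorems~\ref{th:upper} and~\ref{th:lower}). The bounds match jointly in $N,K,T,\eta$ and $W$. They assume neither similar data nor a small value of $\eta LK$.
\item We identify when estimation starts to help. For $\eta=1/L$ and a fixed number of clients, a constant fraction of all $KT$ gradients is necessary if $T\le K/\varepsilon$. For larger $T$ the cost is about $K^{3/2}\sqrt{T/\varepsilon}$, which is $K$ times what suffices for identical clients (Corollary~\ref{cor:main}).
\item We prove that the global update in round $t$ has norm $O((1+\eta LK)R/t)$, where $R$ is the initial distance to a fixed point (Lemma~\ref{lem:speed}). This is sharp, because local training can make the global model rotate through a total angle of order $\eta LK$ (Lemma~\ref{lem:clock}).
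\end{itemize}

\section{Related Work}

\textbf{Stale updates.} MIFA~\cite{mifa}, CC-FedAvg~\cite{cc} and FedStale~\cite{fedstale} reuse old client updates, as aggregated gradient methods do; see~\cite{zhu} for a recent analysis of the latter. These works bound optimization error. We know of no earlier tight bound on the cost of reproducing the iterates of FedAvg with local steps.

\textbf{FedAvg as a fixed-point iteration.} This view is developed in~\cite{malinovsky}, and it gives updates of norm $O(t^{-1/2})$. Charles and Rush~\cite{charles} identify losses for which FedAvg is gradient descent on a surrogate, and show that this fails in general. For products of linear orthogonal projections, $O(1/t)$ increments are known from~\cite{delyon}. Lemma~\ref{lem:speed} is a nonlinear counterpart.

\textbf{Following a trajectory.} On a quadratic, $T$ steps of gradient descent can be replaced by a polynomial of degree about $\sqrt T$~\cite{sv}. For one convex function, the implicit Euler estimates of~\cite{rulla,nsv} and an accelerated inner solver lead to about $\sqrt{T/\varepsilon}$ gradients. Our subject is the effect of local steps, where the error constant of implicit Euler grows with the rotation just described. The term $W\sqrt\rho$ in our bound has the exponent $3/2$ known from randomized solvers for Lipschitz differential equations~\cite{hm}.

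\textbf{Techniques.} We use the control variates of SVRG~\cite{svrg}, Katyusha's pull toward a stored point~\cite{katyusha}, random refreshes~\cite{loopless}, and randomized multilevel debiasing~\cite{rg}. The covariance identity in Step~2 of the upper bound is the transportation formula of~\cite{bss}. The lower bound hides directions in a maximum of affine functions, following~\cite{ny,ws}. Its rotation is a discrete geometric phase~\cite{panch}. The new steps are to compare the protocol with a time average of FedAvg, and to hide directions at every local step along a rotating trajectory.

\section{Anchored and Corrected Federated Averaging}

\subsection{FL and Computation Budgets}

Client $i\in\{1,\dots,N\}$ has a loss $f_i:\mathbb R^d\to\mathbb R$. FedAvg starts from $x_0$ and computes
\begin{equation}\label{eq:fedavg}
x^i_{t,0}=x_t,\qquad x^i_{t,k+1}=x^i_{t,k}-\eta\nabla f_i(x^i_{t,k})\quad(0\le k<K),\qquad x_{t+1}=\frac1N\sum_i x^i_{t,K}.
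\end{equation}
We regard $x_t$ as defined for all $t\ge0$, and write $g_t=x_t-x_{t+1}$.

A \emph{protocol} is a randomized algorithm that knows the parameters and $x_0$, adaptively makes queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$, and outputs estimates $\hat x_0,\dots,\hat x_T$. It must work in every dimension. Its \emph{cost at client $i$} is the expected number of queries to $f_i$. Other computation and communication are free. FedAvg has cost $KT$, and training once every $W$ rounds has cost $KT/W$.

\subsection{Motivation and Baselines}

Repeating an old update gives a biased estimate, and the bias does not average out over clients (Section~\ref{sec:disc}). A few fresh gradients can correct it, but two difficulties arise. First, each local gradient is evaluated at a point that depends on all earlier local gradients, so subsampling the steps introduces a new bias. Second, the noise of the correction becomes too large to control when $\eta LW>N$. We remove the bias by combining several sampling rates. We control the noise by pulling each query point toward a stored anchor.

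\subsection{Method}

Client $i$ stores anchors $A_{ik}$ and gradients $a_{ik}=\nabla f_i(A_{ik})$ for $0\le k<K$. Fix $\tau\ge1$. An \emph{anchored pass from $x$ at rate $\pi\in(0,1]$} sets $y_0=x$ and
\begin{equation}\label{eq:pass}
Z_k=A_{ik}+\frac{y_k-A_{ik}}{\tau},\qquad
y_{k+1}=y_k-\eta\Big[a_{ik}+\frac{B_k}{\pi}\big(\nabla f_i(Z_k)-a_{ik}\big)\Big],
\end{equation}
where the $B_k$ are independent Bernoulli$(\pi)$ variables. It returns $x-y_K$. A gradient is evaluated only when $B_k=1$. A pass with $\pi=1$ is called \emph{full}. For $\pi=\tau=1$ the pass is ordinary local training. If every $B_k$ is zero, it returns the stored update, as CC-FedAvg does.

Let $\lambda=\lfloor\log_2(\tau/(\eta L))\rfloor$. The client's \emph{corrected estimate} is
\begin{equation}\label{eq:mlmc}
\hat\Gamma=\Gamma_\lambda+\sum_{l=0}^{\lambda-1}2^{\lambda-l}\chi_l\,(\Gamma'_l-\Gamma''_{l+1}).
\end{equation}
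Here $\Gamma_l,\Gamma_l',\Gamma_l''$ are outputs of passes at rate $2^{-l}$, the variable $\chi_l$ is Bernoulli$(2^{l-\lambda})$, and all of these are independent. The passes in term $l$ are run only if $\chi_l=1$.

\begin{algorithm}[h]
\caption{AC-FedAvg with parameters $q,\tau,b$}
\begin{algorithmic}[1]
\STATE Run FedAvg for $\min\{q,T\}$ rounds and output its models. Stop if $q\ge T$.
\STATE Each client trains from $x_q$ and stores $A_{ik}=x^i_{q,k}$ and $a_{ik}=\nabla f_i(A_{ik})$.
\FOR{$t=q$ to $T-1$}
\STATE Draw clients $i_1,\dots,i_b$ independently and uniformly. They return independent corrected estimates $\hat\Gamma^1,\dots,\hat\Gamma^b$ from $\hat x_t$.
\STATE With $G_i=\eta\sum_ka_{ik}$, set $\hat x_{t+1}=\hat x_t-\frac1N\sum_iG_i-\frac1b\sum_{j}(\hat\Gamma^j-G_{i_j})$.
\STATE Toss one independent coin with success probability $p_t=q/(t+1)$. On success, every client runs a full anchored pass from $\hat x_t$ and replaces $(A_{ik},a_{ik})$ by $(Z_k,\nabla f_i(Z_k))$.
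\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Error Analysis}

\begin{assumption}[Smooth Convex Losses]\label{as:smooth}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $1/(KT)\le\eta L\le1$.
\end{assumption}

\begin{assumption}[Bounded Initial Distance]\label{as:fix}
The round map $x_t\mapsto x_{t+1}$ has a fixed point $x^*$ with $\|x_0-x^*\|\le R$.
\end{assumption}

For $1\le W\le T$ put $\gamma=\eta LK$, $\rho=\eta LW/N$, $\lgg=\log_2(2KT)$ and
\begin{equation}\label{eq:rate}
\mathcal E(W)=\min\Big\{1,\ (\rho+\sqrt\rho)\min\Big\{1,\frac{(1+\gamma)W}{T}\Big\}\Big\}.
\end{equation}
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. In all proofs we rescale the losses and $\eta$ so that $L=1$. We use the standard inequality, valid for a $1$-smooth convex function $\phi$,
\begin{equation}\label{eq:sc}
\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+\tfrac12\|\nabla\phi(y)-\nabla\phi(x)\|^2 .
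\end{equation}

A \emph{table} is a family $\Psi=(\Psi_{ik})$ of $NK$ vectors. Tables carry the inner product $\ip\Psi{\Psi'}=\frac\eta N\sum_{i,k}\ip{\Psi_{ik}}{\Psi'_{ik}}$, with norm $|\cdot|$. The function $F(Z)=\frac\eta N\sum_{i,k}f_i(Z_{ik})$ is convex and $1$-smooth, and $\nabla F(Z)_{ik}=\nabla f_i(Z_{ik})$. Define
\begin{gather*}
G_i\Psi=\eta\sum_k\Psi_{ik},\qquad G\Psi=\frac1N\sum_iG_i\Psi,\qquad Y(x,\Psi)_{ik}=x-\eta\sum_{l<k}\Psi_{il},\\
\var\Psi=\frac1N\sum_i\|G_i\Psi-G\Psi\|^2,\qquad |\Psi|_*^2=|\Psi|^2+\var\Psi .
\end{gather*}
Expanding the squares along each client's $K$ steps and averaging gives, for any $e$ and $\Psi$,
\begin{equation}\label{eq:energy}
\|e-G\Psi\|^2=\|e\|^2-2\ip{\Psi}{Y(e,\Psi)}+\eta|\Psi|^2-\var\Psi .
\end{equation}

Let $Y_t=(x^i_{t,k})$ and $\Phi_t=\nabla F(Y_t)$, so that $Y_t=Y(x_t,\Phi_t)$ and $g_t=G\Phi_t$. Define $Y^*$ and $\Phi^*$ in the same way from $x^*$. By \eqref{eq:sc}, \eqref{eq:energy} and $\eta\le1$,
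\begin{equation}\label{eq:diss}
\begin{aligned}
D(s,t)&:=\|x_s-x_t\|^2-\|x_{s+1}-x_{t+1}\|^2\\
&\ge\ip{\Phi_s-\Phi_t}{Y_s-Y_t}+\var(\Phi_s-\Phi_t)\ \ge\ |\Phi_s-\Phi_t|_*^2 .
\end{aligned}
\end{equation}
The same holds with the constant sequence $x^*$ in place of either iterate. Hence $\|g_t\|$ and $\|x_t-x^*\|$ are nonincreasing, and
\begin{equation}\label{eq:sums}
|\Phi_{t+1}-\Phi_t|_*^2\le\|g_t\|^2-\|g_{t+1}\|^2,\qquad \sum_{t\ge0}|\Phi_t-\Phi^*|_*^2\le R^2 .
\end{equation}

\begin{theorem}\label{th:upper}
For all $N,K\ge1$ and $1\le W\le T$, there is a protocol with cost $O(\lgg^2KT/W)$ at every client such that, under Assumptions~\ref{as:smooth} and~\ref{as:fix},
\[
\max_{t\le T}\big(\E\|\hat x_t-x_t\|^2\big)^{1/2}\lesssim\lgg\,R\,\mathcal E(W).
\]
\end{theorem}

\begin{IEEEproof}
If $\rho>1$ and $\rho(1+\gamma)W/T\ge1/128$, then $\mathcal E(W)\ge1/128$, and the constant output $x_0$ suffices because its error is at most $2R$. Otherwise run AC-FedAvg with
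\[
q=4\lceil T/W\rceil,\qquad \tau=\max\{1,\rho\},\qquad b=672(\lambda+1)\lceil1/\rho\rceil .
\]
We may assume $q<T$. Put $\beta=12(\lambda+1)/b\le\min\{1,\rho\}/56$. Since $\tau/\eta\le KT$, we have $\lambda+1\le\lgg$.

The initial rounds and the refreshes cost $O(\lgg Kq)$. By Lemma~\ref{lem:unbiased}, the corrected estimates cost at most $T\frac bN\cdot\frac{3(\lambda+1)K\eta}{\tau}\lesssim\lgg^2KT/W$. It remains to bound the error. Lemma~\ref{lem:speed} gives
\[
(t+1)\|g_t\|\le\Theta:=16(1+\gamma)R\qquad(t\ge0).
\]

\emph{Step 1: a time average of FedAvg.} Let $\delta=0$ if $\rho\le1$, and $\delta=64\tau/q\le1/8$ otherwise. Let $U$ have density $3(1+u)^{-4}$ on $[0,\infty)$, so that $\E U=1/2$ and $\E U^2=1$. Put $S_t=\lfloor\delta tU\rfloor$, and let $S_t'$ be an independent copy. These variables occur only in the analysis. Define the deterministic objects
\begin{gather*}
\tilde x_t=\E x_{t+S_t},\qquad\tilde\Phi_t=\E\Phi_{t+S_t},\qquad\tilde Y_t=\E Y_{t+S_t}=Y(\tilde x_t,\tilde\Phi_t),\\
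\mathcal B_t(Z)=\E\big[F(Z)-F(Y_{t+S_t})-\ip{\Phi_{t+S_t}}{Z-Y_{t+S_t}}\big],\\
C_t=\E D(t+S_t,t+S'_t),\qquad \xi_t=\tilde x_t-G\tilde\Phi_t-\tilde x_{t+1}.
\end{gather*}
We claim that, with sums over $q\le t<T$,
\begin{equation}\label{eq:avg}
\|\tilde x_t-x_t\|\le\delta\Theta,\qquad\sum\|\xi_t\|\le\lgg\delta\Theta,\qquad\sum\big(C_t+|\tilde\Phi_t-\Phi_t|_*^2\big)\lesssim\lgg\delta^2\Theta^2 .
\end{equation}
The claim is trivial for $\delta=0$. The first bound follows from $\|x_{t+S_t}-x_t\|\le S_t\|g_t\|$. For the others, split the sums into at most $\lgg$ blocks $[s,2s)$. Since $\xi_t=\E[x_{t+1+S_t}-x_{t+1+S_{t+1}}]$ and $S_t$ is nondecreasing, a block contributes at most $\|g_s\|\E S_{2s}\le\delta\Theta$ to $\sum\|\xi_t\|$. On a block, the density $3(\delta t)^3(\delta t+u)^{-4}$ of $\delta tU$ is at most $8$ times that of $\delta sU$. As $D\ge0$ telescopes,
\[
\sum_{t=s}^{2s-1}C_t\le64\,\E\sum_{t\ge s}D(t+S_s,t+S_s')\le64\,\E\|x_{s+S_s}-x_{s+S'_s}\|^2\lesssim\delta^2\Theta^2 .
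\]
The same argument applies to $|\tilde\Phi_t-\Phi_t|_*^2\le\E D(t,t+S_t)$. This proves \eqref{eq:avg}.

For $\delta>0$, the variable $t+\delta tU$ has density $3(\delta t)^3(v-(1-\delta)t)^{-4}$ on $v\ge t$. Replacing $t$ by $t+1$ multiplies this density by at most
\[
\Big(1+\frac1t\Big)^3\Big(1+\frac1{\delta(t+1)}\Big)^4\le\Big(1+\frac{p_t}{64\tau}\Big)^7\le1+\frac{p_t}{4\tau}.
\]
The expression averaged in $\mathcal B_t$ is nonnegative, so
\begin{equation}\label{eq:slow}
\mathcal B_{t+1}\le\big(1+p_t/(4\tau)\big)\mathcal B_t\qquad\text{if }\delta>0 .
\end{equation}

\emph{Step 2: one round.} Let $A_t$ and $a_t=\nabla F(A_t)$ be the stored tables at the start of round $t$. Let $Z_t$ and $\Psi_t=\nabla F(Z_t)$ be the tables that full anchored passes from $\hat x_t$ would produce. By \eqref{eq:pass},
\[
Y(\hat x_t,\Psi_t)=Z_t+(\tau-1)(Z_t-A_t).
\]
Put $e_t=\hat x_t-\tilde x_t$ and $E_t=\Psi_t-\tilde\Phi_t=\nabla\mathcal B_t(Z_t)$. Averaging over $S=S_t$ and $S'=S_t'$ only, we obtain
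\begin{align*}
\ip{E_t}{Z_t-\tilde Y_t}
&=\E\ip{\Psi_t-\Phi_{t+S}}{Z_t-Y_{t+S}}-\tfrac12\E\ip{\Phi_{t+S}-\Phi_{t+S'}}{Y_{t+S}-Y_{t+S'}}\\
&\ge\mathcal B_t(Z_t)+\tfrac12|E_t|^2-\tfrac12C_t,
\end{align*}
by \eqref{eq:sc}, Jensen's inequality and \eqref{eq:diss}. Inequality \eqref{eq:sc} also gives
\[
\ip{E_t}{Z_t-A_t}\ge\mathcal B_t(Z_t)-\mathcal B_t(A_t)+\tfrac12|\Psi_t-a_t|^2,\qquad \mathcal B_t(Z_t)\ge\tfrac12|E_t|^2 .
\]
Inserting these three bounds in \eqref{eq:energy} yields
\begin{equation}\label{eq:mean}
\begin{aligned}
\|e_t-GE_t\|^2\le{}&\|e_t\|^2-(2\tau-1)\mathcal B_t(Z_t)+2(\tau-1)\mathcal B_t(A_t)\\
&-(\tau-1)|\Psi_t-a_t|^2-\tfrac12|E_t|_*^2+C_t .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:unbiased}, given the past, $e_{t+1}-\xi_t$ has mean $e_t-GE_t$ and variance at most
\begin{equation}\label{eq:noise}
\frac{\var(\Psi_t-a_t)+12(\lambda+1)\tau|\Psi_t-a_t|^2}{b}\le(\tau-1)|\Psi_t-a_t|^2+\beta|\Psi_t-a_t|_*^2 .
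\end{equation}

Define the potential $P_t=\E[\|e_t\|^2+c_t\mathcal B_t(A_t)]$. If $\tau=1$, take $c_t=0$. Otherwise take
\[
c_t=\frac{2\tau-1}{p_{t-1}\big(1+p_{t-1}/(4\tau)\big)}\ge\frac{2\tau-1}{p_{t-1}}-\frac12 .
\]
In the latter case, \eqref{eq:slow} bounds the conditional mean of $c_{t+1}\mathcal B_{t+1}(A_{t+1})$ by
\[
(2\tau-1)\big[\mathcal B_t(Z_t)+(1/p_t-1)\mathcal B_t(A_t)\big].
\]
Add this to \eqref{eq:mean}. The terms in $\mathcal B_t(Z_t)$ cancel. The coefficient of $\mathcal B_t(A_t)$ becomes $(2\tau-1)/p_t-1$, which is at most $c_t$ because $1/p_t=1/p_{t-1}+1/q$ and $q\ge4\tau$. Also $\|e_{t+1}\|^2\le\|e_{t+1}-\xi_t\|^2+2\|\xi_t\|\|e_{t+1}\|$. With $M^2=\max_{q\le t\le T}\E\|e_t\|^2$, we obtain in both cases
\begin{equation}\label{eq:pot}
P_{t+1}\le P_t-\tfrac12\E|E_t|_*^2+\beta\,\E|\Psi_t-a_t|_*^2+C_t+2M\|\xi_t\| .
\end{equation}
Initially $\|e_q\|\le\delta\Theta$ and $c_q\le\delta q/32$. Moreover $D(q,q+S)\le2\ip{g_q-g_{q+S}}{x_q-x_{q+S}}\le4S\|g_q\|^2$, so $\mathcal B_q(Y_q)\le2\delta q\|g_q\|^2$. Hence $P_q\le2\delta^2\Theta^2$.

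\emph{Step 3: the stored gradients.} Let $\Xi_t$ be any deterministic tables, and put $Q_t=\E|a_t-\Xi_t|_*^2$. The refresh rule and Young's inequality give
\[
Q_{t+1}\le(1-p_t/2)Q_t+\tfrac32p_t\,\E|\Psi_t-\Xi_t|_*^2+3p_t^{-1}|\Xi_{t+1}-\Xi_t|_*^2 .
\]
Divide by $p_t$, use $1/p_t-1/2\le1/p_{t-1}-1/4$ and $p_{q-1}=1$, and sum over $q\le t<T'$, where $T'\le T$. This bounds $\sum Q_t$, and gives
\[
\sum\E|\Psi_t-a_t|_*^2\le14\sum\E|\Psi_t-\Xi_t|_*^2+8Q_q+24\sum p_t^{-2}|\Xi_{t+1}-\Xi_t|_*^2\le28\sum\E|E_t|_*^2+28X,
\]
where
\[
X=|\Phi_q-\Xi_q|_*^2+\sum_{t=q}^{T-1}\big(|\tilde\Phi_t-\Xi_t|_*^2+p_t^{-2}|\Xi_{t+1}-\Xi_t|_*^2\big).
\]
Now sum \eqref{eq:pot} over the same range. Since $28\beta\le1/2$, the terms in $E_t$ can be dropped. By \eqref{eq:avg},
\[
M^2\lesssim\lgg\delta^2\Theta^2+\beta X+M\lgg\delta\Theta,\qquad\text{so}\qquad M\lesssim\lgg\delta\Theta+\sqrt{\beta X}.
\]
The choice $\Xi_t=\Phi_t$ gives $X\lesssim\lgg\Theta^2(\delta^2+q^{-2})$, by \eqref{eq:avg} and by summing \eqref{eq:sums} over dyadic blocks. If $\delta=0$, the choice $\Xi_t=\Phi^*$ gives $X\le2R^2$. Therefore
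\[
M+\delta\Theta\lesssim
\begin{cases}
\lgg\sqrt\rho\,\min\{R,\Theta/q\},&\rho\le1,\\
\lgg\rho\,\Theta/q,&\rho>1 .
\end{cases}
\]
In the cases under consideration, both bounds are $O(\lgg R\mathcal E(W))$. The error is at most $M+\delta\Theta$ by \eqref{eq:avg}.
\end{IEEEproof}

\subsection{Lower Bound}

For a finite convex function $\phi$, let $\env\phi(x)=\min_y\{\phi(y)+\frac12\|y-x\|^2\}$, and let $\prox_\phi(x)$ be the minimizer. The function $\env\phi$ is convex and $1$-smooth, with gradient $x-\prox_\phi(x)$. A local step on $\env\phi$ is therefore the nonexpansive map $x\mapsto(1-\eta)x+\eta\prox_\phi(x)$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,W_0>0$ with the following property. Let $N\ge2$, $K\ge1$, $1/(KT)\le\eta L\le1$ and $W_0\le W\le T$. Suppose that a protocol has cost at most $KT/W$ at each of $rN\ge1$ given clients, on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:fix}. Its cost at the other clients is unrestricted. Then on some such instance
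\[
\E\|\hat x_T-x_T\|\ge c\sqrt r\,R\,\mathcal E(W).
\]
\end{theorem}

\begin{IEEEproof}
Rescale so that $L=R=1$. Put $\alpha=\eta/N$, $H=\eta KT\ge1$ and $\sigma=1/(32H)$. Let $c_0\le1$ be the constant of Lemma~\ref{lem:clock}, and set $c_1=c_0/40$, $c_2=c_1/144$ and $W_0=c_2^{-2}$. Define
\begin{gather*}
h=\big\lfloor\min\{T,\,c_2^2W\max\{1,\rho\}\}\big\rfloor,\qquad n=\lfloor T/h\rfloor,\qquad m=\lceil\sqrt{\alpha h}\rceil,\\
\nu=\min\{(1+\gamma)/T,\,1/h\},\qquad\ell=c_1\nu h,\qquad\kappa=\ell\sqrt{\sigma/m},\qquad B=8\sigma\ell^2=8m\kappa^2 .
\end{gather*}
We have $h\ge1$ and $h/m\le\min\{h,\sqrt{h/\alpha}\}\le c_2W$. Since $n\ge T/(2h)$,
\begin{equation}\label{eq:count}
nm\ge\frac{72}{c_1}\cdot\frac TW .
\end{equation}

\emph{Step 1: the instance.} Take the base instance of Lemma~\ref{lem:clock} with speed $\nu$. It has a variable $v$, losses $\env\phi_i$, and proximal points $P^i_{t,k}$. Unrestricted clients keep their base losses. Each constrained client receives an additional variable $z$, initially zero, on which no other loss depends. We describe one constrained client and omit its index.

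A \emph{group} is a pair $g=(k,p)$ with $0\le k<K$ and $0\le p<n$. Its center is $o_g=P_{ph,k}$. By Lemma~\ref{lem:clock}, distinct centers are at least $40\ell$ apart. Each group has $m$ \emph{pieces} $(g,j)$, where $1\le j\le m$. The variable $z$ has one block $\mathbb R^{d'}$ per piece, with $d'$ chosen below. Let $u_{gj}$ be a uniformly random standard basis vector of that block, independent over pieces and clients. With $z_0=5\kappa H$, the client's loss is $\env\psi$, where
\begin{equation}\label{eq:hard}
\psi(v,z)=\phi(v)+\max\Big\{-B+2\kappa(\|z\|-z_0)_+,\ \max_{g,j}\big[-\tfrac\sigma2\|v-o_g\|^2-\kappa\ip{u_{gj}}z-2j\kappa^2\big]\Big\}.
\end{equation}
We call the first entry of the maximum the \emph{floor}. The function $\psi$ is convex because $\phi$ is $\sigma$-strongly convex. The optimality condition for $(v',z')=\prox_\psi(v,z)$ gives
\begin{equation}\label{eq:prox}
v'=\prox_\phi\Big(v+\sigma\sum\mu_{gj}(v'-o_g)\Big),\qquad z'=\vartheta\Big(z+\kappa\sum\mu_{gj}u_{gj}\Big),\qquad\|z'-z\|\le2\kappa .
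\end{equation}
The weights $\mu_{gj}\ge0$ are supported on pieces that attain the maximum at $(v',z')$. Their sum is at most $1$, and it equals $1$ if the floor does not attain the maximum. Also $0<\vartheta\le1$, with $\vartheta=1$ if $\|z'\|<z_0$. All of this remains true if some pieces are deleted from \eqref{eq:hard}.

In the base round started at the origin, all proximal points are at distance at least $7/16>4\ell$ from the centers. At these points, with $z=0$, only the floor attains the maximum. So the origin is still a fixed point, and Assumption~\ref{as:fix} holds.

\emph{Step 2: the FedAvg trajectory.} By \eqref{eq:prox}, every proximal point in the first $T$ rounds has $\|z'\|\le2\kappa(H+1)<z_0$. Thus $\vartheta=1$, and $z$ remains a nonnegative combination of the $u_{gj}$. A piece with positive weight is at least as large as the floor, so it has $\|v'-o_g\|\le4\ell$. Hence each local step in $v$ differs from the base step at the same point by at most $4\eta\sigma\ell$. By nonexpansiveness, in round $t$ and step $k$,
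\[
\|v'-P_{t,k}\|\le4(H+1)\sigma\ell\le\ell .
\]
By Lemma~\ref{lem:clock}, group $(k,p)$ can therefore receive weight only in step $k$ of a round with $|t-ph|\le h/8$. There are at most $h$ such rounds.

Let $\zeta_{gj}$ be the coefficient of $u_{gj}$ in the global model. In step $k$ of such a round its value at the proximal point is $\zeta_{gj}+\kappa\mu_{gj}$, and the round increases it by $\alpha\kappa\mu_{gj}$. Thus, at all times,
\[
\sum_j\zeta_{gj}\le\alpha\kappa h,\qquad\min_j\zeta_{gj}\le\alpha\kappa h/m\le m\kappa .
\]
If $0\le t-ph\le c_1h$, then $\|v'-o_g\|\le2\ell$ in step $k$. The piece of $g$ with the smallest coefficient then has value at least $-B/4-(3m+1)\kappa^2>-B$. So the floor does not attain the maximum, and $g$ receives total weight $1$. This happens in at least $c_1h$ rounds.

Comparing a piece of positive weight with the piece of smallest coefficient gives $\zeta_{gj}\le\alpha\kappa h/m+(2m-1)\kappa$ before the update. So $\zeta_{gj}\le\alpha\kappa h/m+2m\kappa$ at all times. If $m\ge2$, then $m^2\le4\alpha h$. If $m=1$, the bound on $\sum_j\zeta_{gj}$ applies directly. At time $T$ we conclude that
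\begin{equation}\label{eq:mass}
\sum_j\zeta_{gj}\ge c_1\alpha\kappa h,\qquad0\le\zeta_{gj}\le9\alpha\kappa h/m .
\end{equation}
By symmetry under permutations of coordinates, these coefficients do not depend on the choice of the vectors $u_{gj}$.

\emph{Step 3: a query reveals at most one piece.} We define a simulated oracle. It keeps a set $\mathcal S$ of revealed pieces, initially empty. Let $\psi^{\mathcal S}$ be \eqref{eq:hard} with only the floor and the pieces in $\mathcal S$. On a query $x=(v,z)$, the oracle computes $y=\prox_{\psi^{\mathcal S}}(x)$. At most one center is within $5\ell$ of the $v$-part of $y$. If there is one, the oracle reveals the unrevealed piece of that group with the least $j$, if any remains. Call the new set $\mathcal S'$. The oracle answers with the value and gradient of $\env\psi^{\mathcal S'}$ at $x$. Given the history of this simulation, the unrevealed vectors are independent and uniform.

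Put $z_1=2z_0+B/\kappa+2\kappa$. Call the query \emph{good} if $\|z\|>z_1$, or if $|\ip{u_{gj}}z|\le\kappa/2$ for all pieces outside $\mathcal S$. We claim that a good query is answered correctly. Let $y'=(v',z')=\prox_{\psi^{\mathcal S'}}(x)$. Since $\psi\ge\psi^{\mathcal S'}$, it suffices to show that $\psi(y')=\psi^{\mathcal S'}(y')$.

If $\|z\|>z_1$, then $\|z'\|>2z_0+B/\kappa$, and the floor exceeds every piece. Otherwise, by \eqref{eq:prox}, every piece outside $\mathcal S$ is negative at $y$. Hence $(\psi^{\mathcal S'}-\psi^{\mathcal S})(y)\le B$. Adding the strong convexity inequalities of the two proximal problems gives
\[
\|y-y'\|^2\le(\psi^{\mathcal S'}-\psi^{\mathcal S})(y)-(\psi^{\mathcal S'}-\psi^{\mathcal S})(y')\le B\le\ell^2 .
\]
Take a piece $(g,j)\notin\mathcal S'$. It has $|\ip{u_{gj}}{z'}|\le\kappa/2$. If $\|v'-o_g\|>4\ell$, it lies below the floor at $y'$. If not, $g$ is the group that the oracle selected, and a piece $(g,j_0)$ with $j_0<j$ has just been revealed. By \eqref{eq:prox}, $\ip{u_{gj_0}}{z'}\le3\kappa/2$, so $(g,j_0)$ is at least as large as $(g,j)$ at $y'$. This proves the claim.

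A vector of norm at most $z_1$ has at most $(2z_1/\kappa)^2$ coordinates larger than $\kappa/2$ in absolute value. So each simulated query fails to be good with probability at most $(2z_1/\kappa)^2/d'$.

\emph{Step 4: the error.} Let $Q=4rNKT/W$. By Markov's inequality, the real run makes at most $Q$ queries to constrained clients with probability at least $3/4$. Queries to the other clients do not depend on the hidden vectors. Run the simulation with the same randomness, and stop it before it would exceed $Q$ such queries. The two runs agree up to that point, except with probability at most $Q(2z_1/\kappa)^2/d'$.

By \eqref{eq:count} and \eqref{eq:mass}, the revealed coefficients sum to at most $9Q\alpha\kappa h/m\le\frac12rNKn\,c_1\alpha\kappa h$. The unrevealed ones therefore sum to at least $\frac12rNKn\,c_1\alpha\kappa h$. There are at most $rNKnm$ of them, so
\[
\sum_{\text{unrevealed}}\zeta^2\ge\frac{c_1^2\,rNKn\,\alpha^2\kappa^2h^2}{4m}\gtrsim r\,\frac{\alpha h}{m^2}\,\ell^2\gtrsim r\min\{1,\alpha h\}(\nu h)^2 .
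\]
Here we used $NKnh\alpha\ge H/2$. For an unrevealed piece, at most one of the $d'$ candidates $\zeta u$ is at distance less than $\zeta/\sqrt2$ from the corresponding block of the output. Choose $d'$ large. Then, with probability at least $1/2$, the real run has $\|\hat x_T-x_T\|^2\ge\frac12\sum_{\text{unrevealed}}\zeta^2$. Some choice of the hidden vectors thus gives
\[
\E\|\hat x_T-x_T\|\gtrsim\sqrt r\,\min\{1,\sqrt{\alpha h}\}\min\{1,(1+\gamma)h/T\}.
\]
If $\rho\le1$, then $h\asymp W$ and $\alpha h\asymp\rho$. If $\rho>1$, then $h\asymp\min\{T,W\rho\}$ and $\alpha h\gtrsim1$. In both cases the right side is $\gtrsim\sqrt r\,\mathcal E(W)$.
\end{IEEEproof}

\subsection{Discussion}\label{sec:disc}

\textbf{Influence of $r$.} Theorem~\ref{th:upper} constrains every client, while Theorem~\ref{th:lower} loses only a factor $\sqrt r$. So if a fixed positive fraction of the clients is constrained, unlimited resources at the others do not change the rate.

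\textbf{Influence of $W$.} For $W\le T/(1+\gamma)$, the rate grows like $W^{3/2}$ up to $W=N/(\eta L)$, and then like $W^2$ until it saturates. Anchoring is needed only in the second range.

\textbf{Repeating the last update.} CC-FedAvg does not attain the rate. Give all clients the same one-dimensional quadratic, with curvature chosen so that local training maps $x$ to $(1-a)x$ for $a=1/(2T)$. This is possible because $\gamma\ge1/T$. Let $x_0=1$ and $2\le W\le T$. Suppose that each client trains in round $0$, and independently with probability $1/W$ afterwards. Let $\bar x_t$ be the mean model, and put $m_t=\bar x_t-\bar x_{t+1}$. By induction, $\bar x_t\in[1/2,1]$ and $m_t\in[a/2,a]$ for $t\le T$. The lag $l_t=m_t-a\bar x_t$ satisfies $l_0=0$ and $l_t=(1-1/W)(l_{t-1}+am_{t-1})$, so $l_t\gtrsim a^2\min\{t,W\}$. Hence, for every $N$ and $K$,
\[
x_T-\bar x_T=\sum_{t<T}(1-a)^{T-1-t}l_t\gtrsim W/T .
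\]
For $\gamma\le1$, which includes the learning rates in the theorem of~\cite{cc}, and for $W\le NK$, we have $\mathcal E(W)\lesssim(W/T)\sqrt{W/(NK)}$. The optimal estimate thus improves with the number of clients and local steps, and the repeated update does not.

\textbf{Scope.} The results concern convex losses and exact gradients, whereas the theorem of~\cite{cc} allows nonconvex losses and gradient noise. The hard instance has large client drift and high dimension, so restricting either may permit larger savings. AC-FedAvg stores $2K$ vectors per client, and it assumes that clients respond when asked.

\section{Computation-Efficient FL}

We now fix the accuracy and ask for the least cost.

\begin{corollary}\label{cor:main}
Fix $N\ge2$ and let $\eta=1/L$. There is $c_N>0$ such that the following holds for all $K\ge1$, $T\ge1/c_N$ and $0<\varepsilon\le c_N$. The least cost per client that guarantees $\E\|\hat x_T-x_T\|\le\varepsilon R$ lies between $c_NQ^*$ and $\lgg^{5/2}Q^*/c_N$, where
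\[
Q^*=\min\big\{KT,\ K^{3/2}\sqrt{T/\varepsilon}\big\}.
\]
\end{corollary}

\begin{IEEEproof}
Up to constants depending on $N$, the rate $\mathcal E(W)$ equals $\min\{1,KW^2/T\}$. For the lower bound, apply Theorem~\ref{th:lower} with $r=1$ and $W=C\max\{1,\sqrt{\varepsilon T/K}\}$, where $C$ is large. This $W$ is at most $T$ once $T\ge C^2$. For the upper bound, apply Theorem~\ref{th:upper} with $W=C^{-1}\sqrt{\varepsilon T/(K\lgg)}$ if this is at least $1$. Otherwise run FedAvg.
\end{IEEEproof}

In particular, if $T\le K/\varepsilon$, every protocol needs $\Omega(KT)$ gradients at some client. This lower bound has no logarithmic loss.

The obstruction comes from heterogeneity. With identical losses, FedAvg is $KT$ steps of gradient descent. Theorem~\ref{th:upper}, applied with one client and one step per round, then gives cost $\widetilde O(\sqrt{KT/\varepsilon})$. For $T\ge K/\varepsilon$, two different clients can require $K$ times as much.

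For general $N$ and $\eta=1/L$, solving $\mathcal E(W)\asymp\varepsilon$ shows that the largest saving factor, up to logarithms and truncated to $[1,T]$, is
\[
W^*=\max\Big\{N\varepsilon^2,\ \min\Big\{\Big(\frac{\varepsilon NT}{K}\Big)^{1/2},\ \Big(\frac{\varepsilon^2NT^2}{K^2}\Big)^{1/3}\Big\}\Big\}.
\]

\section{Conclusion}

We have determined, up to logarithms, how much local training can be replaced by estimation when FedAvg is run on smooth convex losses. More clients and longer runs allow larger savings. Long local training reduces them, and for a fixed number of clients at learning rate $1/L$ it can rule out any saving beyond a constant factor. The corresponding rates with gradient noise or with bounded heterogeneity remain open.

\appendices
\section{Important Lemmas}

Throughout the appendix, $L=1$.

\begin{lemma}\label{lem:speed}
Under Assumptions~\ref{as:smooth} and~\ref{as:fix}, $\|x_{t+1}-x_t\|\le16(1+\gamma)R/(t+1)$ for all $t\ge0$.
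\end{lemma}

\begin{IEEEproof}
Let $V_u=F(Y_u)-F(Y^*)-\ip{\Phi^*}{Y_u-Y^*}$. Convexity and \eqref{eq:diss} give
\[
0\le V_u\le\ip{\Phi_u-\Phi^*}{Y_u-Y^*}\le\|x_u-x^*\|^2-\|x_{u+1}-x^*\|^2\le2R\|g_u\| .
\]
Put $d_u=|\Phi_u-\Phi_{u+1}|$. By the Cauchy--Schwarz inequality, $|Y(0,\Psi)|\le\gamma|\Psi|$ and $\|G\Psi\|^2\le\gamma|\Psi|^2$ for every table $\Psi$. Since $G\Phi^*=0$, convexity gives
\begin{align*}
V_u-V_{u+1}&\ge\ip{\Phi_{u+1}-\Phi^*}{Y_u-Y_{u+1}}\\
&\ge\ip{g_{u+1}}{g_u}-\gamma|\Phi_{u+1}-\Phi^*|\,d_u\\
&\ge\tfrac12\|g_u\|^2-\tfrac\gamma2d_u^2-\gamma|\Phi_{u+1}-\Phi^*|\,d_u .
\end{align*}
Sum over $s\le u\le t$. Using \eqref{eq:sums} and $\|g_s\|\le2R$, we get
\[
\tfrac12(t-s+1)\|g_t\|^2\le2R\|g_s\|+\tfrac\gamma2\|g_s\|^2+\gamma R\|g_s\|\le2(1+\gamma)R\|g_s\| .
\]
Let $\Theta'$ be the maximum of $(u+1)\|g_u\|$ over any finite initial range, attained at $t$. Take $s=\lfloor t/2\rfloor$. Both $t-s+1$ and $s+1$ are at least $(t+1)/2$. Hence $\Theta'^2/4\le4(1+\gamma)R\,\Theta'$.
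\end{IEEEproof}

\begin{lemma}\label{lem:unbiased}
Fix a client, its anchors and a starting point. Let $\Psi_k$ be the gradients in its full anchored pass, and put $\Delta^2=\eta\sum_k\|\Psi_k-a_{ik}\|^2$. The estimate \eqref{eq:mlmc} has mean $\eta\sum_k\Psi_k$ and variance at most $12(\lambda+1)\tau\Delta^2$. It uses at most $3(\lambda+1)K\eta/\tau$ gradients in expectation.
\end{lemma}

\begin{IEEEproof}
Compare a pass at rate $\pi\ge\eta/\tau$ with the full pass. Let $e_k$ be the difference of their iterates $y_k$, and put $u_k=\nabla f_i(Z_k)-\Psi_k$, with $Z_k$ taken from the first pass. The two query points differ by $e_k/\tau$, so $\ip{u_k}{e_k}\ge\tau\|u_k\|^2$. Given the earlier steps,
\begin{align*}
\E\|e_{k+1}\|^2&=\|e_k-\eta u_k\|^2+\eta^2(\pi^{-1}-1)\|u_k+\Psi_k-a_{ik}\|^2\\
&\le\|e_k\|^2-2\eta\Big(\tau-\frac\eta\pi\Big)\|u_k\|^2+\frac{2\eta^2}{\pi}\|\Psi_k-a_{ik}\|^2 .
\end{align*}
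Hence $\E\|\Gamma_l-\Gamma_0\|^2\le2\eta2^l\Delta^2$ for $0\le l\le\lambda$, where $\Gamma_0=\eta\sum_k\Psi_k$ is deterministic.

The means in \eqref{eq:mlmc} telescope to $\Gamma_0$. Its $\lambda+1$ terms are independent, and each has variance at most $12\eta2^\lambda\Delta^2\le12\tau\Delta^2$. The expected number of gradients is $K2^{-\lambda}(1+3\lambda/2)$, and $2^{-\lambda}\le2\eta/\tau$.
\end{IEEEproof}

\begin{lemma}\label{lem:clock}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $N\ge2$, $\eta\le1$, $H=\eta KT\ge1$, $\sigma=1/(32H)$ and $1/T\le\nu\le\min\{1,(1+\gamma)/T\}$. There are finite $\sigma$-strongly convex functions $\phi_i$ and a unit vector $x_0$ such that, for FedAvg on the losses $\env\phi_i$, the points $P^i_{t,k}=\prox_{\phi_i}(x^i_{t,k})$ with $t<T$ and $k<K$ satisfy:
\begin{enumerate}
\item[(a)] $c_0\min\{1,\nu|t-t'|\}\le\|P^i_{t,k}-P^i_{t',k}\|\le\nu|t-t'|$.
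\item[(b)] $\|P^i_{t,k}-P^i_{t',k'}\|\ge2$ if $k\ne k'$.
\item[(c)] The origin is a fixed point of FedAvg. The proximal points of the round started there are at distance at least $7/16$ from every $P^i_{t,k}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: $K$ convex quadratics produce a rotation.} Put $\varrho=1-1/(8KT)$ and $\theta=2\pi/K$. Let $\Omega=\nu/1000$ if $\gamma\ge4$, and $\Omega=0$ otherwise. In both cases $\Omega\le\gamma/(800T)$. Fix $\omega\in[0,\Omega]$ and put $\epsilon=\omega/K$. If $\omega=0$, let $s=0$. Otherwise $K\ge4$ and $0<\theta-\epsilon\le\pi/2$, and we define $s\in(0,1)$ by
\[
(1-s)\sin\epsilon=s\sin(\theta-\epsilon).
\]
In $\mathbb C^2$, let $U=\operatorname{diag}(1,e^{\mathrm i\theta})$ and $\varphi=(\sqrt{1-s},\sqrt s)$. By the choice of $s$, the Hermitian product $\chi=\ip{e^{-\mathrm i\epsilon}U\varphi}{\varphi}$ is real. It equals $1$ if $\omega=0$, and otherwise
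\[
0\le1-\chi\le\frac{\epsilon^2}2+s\sin(\theta-\epsilon)\tan\frac{\theta-\epsilon}2\le\epsilon\theta .
\]
Let $u=(\varphi-\varrho e^{-\mathrm i\epsilon}U\varphi)/\eta$ and $u'=u-\sigma\varphi$. Then $\ip u\varphi=(1-\varrho\chi)/\eta\ge1/(8H)$, so $\ip{u'}\varphi\ge3/(32H)$. Also
\[
\|u'\|^2\le\|u\|^2=\frac{(1-\varrho)^2+2\varrho(1-\chi)}{\eta^2}\le\frac1{64H^2}+\frac{4\pi\omega}{\gamma^2}\le\frac1{30H}.
\]
The Hermitian matrix $Q=\sigma I+u'u'^*/\ip{u'}\varphi$ therefore satisfies $Q\varphi=u$ and $\sigma I\preceq Q\preceq I/2$. Put $Q_k=U^kQU^{-k}$. The recursion $y_{k+1}=(I-\eta Q_k)y_k$ with $y_0=\varphi$ has the solution $y_k=(\varrho e^{-\mathrm i\epsilon})^kU^k\varphi$. Since $U^K=I$, it ends at $\varrho^Ke^{-\mathrm i\omega}\varphi$.

\emph{Step 2: many frequencies separate the rounds.} Take the direct sum of this construction over $\omega_j=j\Omega/J$ for $1\le j\le J$. Start from the unit vector $J^{-1/2}(\varphi_1,\dots,\varphi_J)$, and regard the space as real. Let $y_{t,k}$ be the iterate after $t$ cycles and $k$ further steps. For $t<T$, its norm $n_t=\varrho^{Kt+k}$ lies in $[7/8,1]$, and
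\[
\|y_{t,k}-y_{t',k}\|^2=(n_t-n_{t'})^2+\frac{2n_tn_{t'}}J\sum_j\big(1-\cos(\omega_j(t-t'))\big).
\]
The distance is at most $(1/(8T)+\Omega)|t-t'|\le\nu|t-t'|$. For the reverse bound, let $t\ne t'$. If $\gamma<4$, then $|n_t-n_{t'}|\ge7|t-t'|/(64T)\gtrsim\nu|t-t'|$. If $\gamma\ge4$, the average over $j$ tends, as $J\to\infty$, to
\[
1-\frac{\sin(\Omega|t-t'|)}{\Omega|t-t'|}\gtrsim\min\{1,\nu|t-t'|\}^2 .
\]
Only finitely many pairs $(t,t')$ occur. So for large $J$ the distance is always $\gtrsim\min\{1,\nu|t-t'|\}$.

\emph{Step 3: client drift selects the quadratics in order.} Choose unit vectors $e_1,\dots,e_N\in\mathbb R^2$ with sum zero. For $V>0$, define scalars by
\[
w_0=0,\qquad\hat w_k=\frac{w_k+V-k}{1+\sigma},\qquad w_{k+1}=(1-\eta)w_k+\eta\hat w_k .
\]
As $V\to\infty$, the ratio $w_k/V$ tends to $\bar w_k$, where $\bar w_0=0$ and $\bar w_{k+1}=\bar w_k+\eta(1-\sigma\bar w_k)/(1+\sigma)$. This sequence is strictly increasing. Fix $V$ so large that $\hat w_{k+1}-\hat w_k\ge2$ for $0\le k<K-1$.

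Let $b_0,\dots,b_{K-1}$ be affine functions on $\mathbb R$ such that $b_k$ has slope $k-V$, and $b_k=b_{k+1}$ at $(\hat w_k+\hat w_{k+1})/2$. At $\hat w_k$, the function $b_k$ exceeds all the others by at least $1$. Define
\[
\phi_i(w,y)=\frac\sigma2\|w\|^2+\max_{0\le k<K}\Big\{b_k(\ip{e_i}w)+\frac12\ip{y}{Q_k(I-Q_k)^{-1}y}\Big\}.
\]
This function is $\sigma$-strongly convex. For $\|y\|\le1$, the proximal point of its $k$th branch at $(w_ke_i,y)$ is $(\hat w_ke_i,(I-Q_k)y)$. All the quadratics in $y$ lie in $[0,1/2]$ there, so branch $k$ attains the maximum. This point is therefore also $\prox_{\phi_i}(w_ke_i,y)$.

It follows that local training from $(0,y)$ applies $I-\eta Q_0,\dots,I-\eta Q_{K-1}$ to $y$ at every client. The drifts $w_Ke_i$ cancel on averaging. With $x_0=(0,y_{0,0})$, we get
\[
P^i_{t,k}=\big(\hat w_ke_i,\ (I-Q_k)y_{t,k}\big).
\]
Since $I/2\preceq I-Q_k\preceq I$, Step~2 gives (a). The spacing of the $\hat w_k$ gives (b). The round started at the origin keeps $y=0$, while $\|(I-Q_k)y_{t,k}\|\ge7/16$. This gives (c).
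\end{IEEEproof}

Since $\prox_{\phi_i}$ is nonexpansive, (a) implies $\|x_{t+1}-x_t\|\ge c_0\nu$ for $t\le T-2$. So Lemma~\ref{lem:speed} is sharp up to a constant once $t\ge1+\gamma$ and $\gamma t\ge1$.

\end{document}
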